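# How Hard Is It to Find the Highest Mode?

Claude

*Autonomous unpublished manuscript*

We determine the complexity of finding the highest mode of a Gaussian kernel density estimate to high precision. For $n$ points in $\mathbb R^d$ and $\mathrm{poly}(n)$ bits of accuracy, we give a deterministic algorithm with running time $n^{O(\min\{d,\log n\})}$. We prove that both exponents are optimal under the Exponential Time Hypothesis. The lower bounds hold for coordinates of $O(\log n)$ bits, and even for the task of finding a point within $n$ bandwidths of the mode. Under this hypothesis, high-precision mode finding is therefore neither solvable in polynomial time nor NP-hard.

## 1 Introduction

*Mode finding* asks for the most likely point of a distribution. It is the natural point prediction for multimodal data, and it underlies mean-shift clustering and tracking. The standard model is the Gaussian kernel density estimate (KDE)
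$$f(x)=\frac1n\sum_{i=1}^n e^{-|x-\mu_i|^2/2},\qquad \mu_1,\dots,\mu_n\in\mathbb R^d .$$
This function is easy to evaluate. We ask how hard it is to maximize.

Earlier algorithms pay exponentially in either the dimension or the inverse error. Lee et al. (2021) reach relative error $\varepsilon$ in time $n\,(\log(nd/\varepsilon))^{O(d)}$. They also give a high-dimensional algorithm whose exponent grows as $1/\varepsilon^2$. Luo, Musco and Widdershoven (2023) prove NP-hardness for the box kernel at relative error $1/n$, which for that kernel amounts to finding an exact mode. They ask for a lower bound or a polynomial-time algorithm for the Gaussian kernel.

We answer this question for high-precision modes, with a lower bound that also covers exact modes. The complexity is $n^{\Theta(d)}$ in fixed dimension and $n^{\Theta(\log n)}$ in general. The algorithm uses the fact that a highest mode has only $O(\log n)$ nearly flat directions. The lower bound shows that $\Omega(\log n)$ such directions can each hide $n^{\Omega(1)}$ independent choices.

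**Contributions.**

- **A Quasi-Polynomial Algorithm at High Precision.** We reach relative error $2^{-\mathrm{poly}(n)}$ in deterministic time $n^{O(\log n)}$ (Theorem 5.1). At this accuracy, the bounds above are exponential in high dimension.
- **A Matching Lower Bound.** Under the Exponential Time Hypothesis (ETH), locating the highest mode even roughly takes time $n^{\Omega(\log n)}$ (Theorem 6.2). The reduction is deterministic and uses equal weights and short coordinates.
- **Optimal Dependence on Dimension.** In every sufficiently large fixed dimension $d$, the same task takes time $n^{\Omega(d)}$. The exponent of Lee et al. is thus optimal up to a constant.

**Organization.** Section 4 builds the quadrature behind the lower bound. Section 5 states the algorithmic result and Section 6 the hardness results. Appendix A contains all proofs.

## 2 Related Work

Mean shift (Fukunaga and Hostetler, 1975) is the usual heuristic for mode finding, and it has no global guarantee. Lee et al. (2021) reduce the low-dimensional problem to polynomial inequalities and solve them with the algorithm of Renegar (1992). They treat high dimensions by random projection. Luo et al. (2023) extend the projection method to other kernels. They also note that the work of Shenmaier (2019) and approximate Carathéodory theorems (Barman, 2015) give quasi-polynomial time at constant error. Our algorithm borrows both the Carathéodory step and the use of Renegar's algorithm.

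On the structural side, Edelsbrunner, Fasy and Rote (2013) show that isotropic mixtures can have superlinearly many modes. Améndola, Engström and Haase (2020) and Nguyen (2026) bound the number of modes of general Gaussian mixtures. A hardness proof needs many peaks of almost maximal height, with control over which one wins. Mode counts alone do not supply this.

Our reduction starts from $k$-SUM, whose hardness under ETH is due to Pătraşcu and Williams (2010). Its scaling follows the quasi-polynomial hardness results of Megiddo and Vishkin (1988) and Papadimitriou and Yannakakis (1996). We obtain positive quadrature weights from a sampling inequality and duality, as do Mhaskar, Narcowich and Ward (2001). The new ingredients are a quadrature whose fine grids carry very little mass, and a product over a binary tree that turns it into a small KDE.

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $[k]=\{1,\dots,k\}$, and $\Delta$ for the Laplacian. A polynomial $P$ is *biharmonic* if $\Delta^2P=0$. For a compactly supported signed measure $\sigma$, let $\hat\sigma(z)=\int e^{\langle a,z\rangle}d\sigma(a)$. If the support is finite, we call $\hat\sigma$ an *exponential sum*, with the atoms as *frequencies* and their masses as *coefficients*. We write $F\equiv_D G$ if the Taylor series of $F$ and $G$ at $0$ agree through total degree $D$. Throughout,
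$$N(z)=|z|^2/2,\qquad \psi(x)=x-\ln(1+x)\ge0 .$$

**Modes.** Data points are rational and may repeat. We assume $n\ge3$, and running times count bit operations.

**Definition 3.1 ($\varepsilon$-Mode).** A point $x$ is an *$\varepsilon$-mode* if $f(x)\ge(1-\varepsilon)\max f$.

**Hardness Assumption.** ETH states that for some $c>0$, 3-SAT on $m$ variables has no deterministic $O(2^{cm})$-time algorithm. The sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the textbook reduction to Subset Sum give the following.

**Fact 3.2.** Under ETH, there is $c_0>0$ such that Subset Sum on $m$ integers of $O(m)$ bits has no $O(2^{c_0m})$-time algorithm.

**Definition 3.3 ($k$-SUM).** Given $L$-bit integers $\alpha_{j,a}$ for $j\in[k]$ and $a\in[r]$, decide whether $\sum_j\alpha_{j,a_j}=0$ for some $a_1,\dots,a_k\in[r]$.

## 4 Layered Quadrature

To hide $r$ choices in each of $k$ directions, we first make a KDE flat to order $D=\Theta(r)$ and then perturb it. Flatness in every direction is too expensive. It forces a distribution on the data points to match the Gaussian moments through degree $D$, which takes at least $\binom{d+\lfloor D/2\rfloor}{d}$ points (Stroud, 1971). For $r=2^k$ and $d\ge k$, the instance would be about as large as the search space. We therefore ask for flatness only along a curved subset.

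**Key Insight.** Let $\mathcal S$ be a finite family of exponential sums with positive coefficients, and set $u=\sum_{S\in\mathcal S}\ln S-N$. Then $e^u$ is a positive combination of unit Gaussians, and
$$u=\Big[\sum_{S\in\mathcal S}(S-1)-N\Big]-\sum_{S\in\mathcal S}\psi(S-1).\tag{4.1}$$
The bracket is linear in the coefficients. The last sum is a penalty that vanishes where all factors equal $1$. On that set, an error in one factor can be cancelled exactly by another. So many coarse factors can share a few fine ones, and the number of terms in their product stays small.

We carry this out in blocks of four coordinates.

**Definition 4.1 (Layers).** Let $1/\beta$ be a large integer, $J\ge1$ and $D\ge4$. For $0\le i\le J$, define:

- *Radii:* $R_0=\sqrt6$, and $R_i=7-2^{1-i}$ for $i\ge1$.
- *Masses:* $\beta_i=\beta^i$ for $i\ge1$, and $\beta_0=1-\frac16\sum_{i=1}^J\beta_iR_i^2$.
- *Spacings:* $\delta_i=\beta^22^{-5i}$ for $i<J$, and $\delta_J=\beta^2D^{-10}$.
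- *Grids:* $G_i=\{a\in\delta_i\mathbb Z^4:|a|\le R_i\}$.

Let $\nu_i$ be the uniform probability measure on $G_i$.

**Theorem 4.2 (Layered Quadrature).** There are absolute constants $\beta\le e^{-400}$ and $c>0$ with the following property. Given $J$ and $D$, one can compute in time $\mathrm{poly}(2^J,D)$ a rational polynomial $Y$ of degree at most $D-4$ and measures
$$\sigma_i=\beta_i(1+\xi_i)\nu_i,\qquad 0\le i\le J,$$
where $\xi_i:G_i\to[-\frac12,\frac12]$ is even and rational, and $\xi_0=0$. The functions $T_i=\hat\sigma_i-\hat\sigma_i(0)\ge0$ and $T=\sum_iT_i$ satisfy
$$T\equiv_D N-4(T_0-\beta_0N)^2+N^2Y,\qquad Y(0)\le0.39,\tag{4.2}$$
and, for every $z\in\mathbb R^4$,
$$\sum_{i<J}\ln\big(1+T_i(z)\big)+2\ln\big(1+\tfrac12T_J(z)\big)-N(z)\le-c\min\{|z|^4,1\}.\tag{4.3}$$

*Proof.* Deferred to Appendix A.1.

**Remark 4.3.** Only the last grid depends on $D$. Identity (4.2) gives flatness near the origin, and (4.3) excludes higher peaks elsewhere.

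## 5 High Precision Takes Quasi-Polynomial Time

Near a highest mode, mean shift is a contraction in all but $O(\log n)$ directions. We eliminate the contracting directions and solve the remaining problem algebraically.

**Theorem 5.1 (Mode Finding at High Precision).** Let $0<\varepsilon\le1/2$, and let $I$ be the bit length of the data plus $\lceil\log_2(1/\varepsilon)\rceil$. A deterministic algorithm finds an $\varepsilon$-mode in time $I^{O(\min\{d,\log n\})}$.

*Proof.* Deferred to Appendix A.2.

**Remark 5.2.** For $I=\mathrm{poly}(n)$, the time is $n^{O(\min\{d,\log n\})}$. The problem is therefore not NP-hard unless NP has quasi-polynomial algorithms, which ETH excludes.

## 6 Running Time Lower Bound

We now encode $k$-SUM in the location of the highest mode.

**Theorem 6.1 (From $k$-SUM to the Mode).** Let $k\ge2$ be a power of two. In deterministic time $2^{O(k)}(rL)^{O(1)}$, a $k$-SUM instance can be mapped to
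$$2^k\le n\le 2^{O(k)}(rL)^{O(1)}$$
points in $\mathbb Q^{4k+1}$ with $O(\log n)$-bit coordinates, such that the following holds. If $x$ is within distance $n$ of a $2^{-n}$-mode, then $x_1<4n$ if and only if the instance has a solution.

*Proof.* Deferred to Appendix A.3.

The exponent of $r$ does not depend on $k$. For $r=2^k$, an instance with $2^{O(k)}$ points thus encodes a search over $2^{k^2}$ candidates.

**Theorem 6.2 (Optimality of Both Exponents).** Assume ETH. Consider the task of finding a point within distance $n$ of a $2^{-n}$-mode, given $n$ points with $O(\log n)$-bit coordinates. There are constants $c_1>0$ and $d_0$ such that:

1. No algorithm solves it in time $O(n^{c_1\log n})$, even when $d\le5\log_2n$.
2. For each fixed $d\ge d_0$, no algorithm solves it in time $O(n^{c_1d})$.

*Proof.* Deferred to Appendix A.4.

**Remark 6.3.** An exact mode is a $2^{-n}$-mode, so both bounds apply to locating an exact mode. They extend to randomized algorithms under the randomized form of ETH.

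## 7 Conclusion

Under ETH, high-precision mode finding for Gaussian KDEs has complexity $n^{\Theta(\log n)}$ in general and $n^{\Theta(d)}$ in fixed dimension (Sections 5 and 6). On the hard instances, it is already difficult to decide which of two distant clusters contains the mode.

**Limitations.** The competing peaks in our instances have extremely close heights. The lower bounds do not cover algorithms that only approximate the height to constant or inverse-polynomial relative error. Conversely, Theorem 5.1 need not identify the exact winner among peaks that agree beyond the requested precision. We have not optimized any constants.

**Implications and Future Work.** Under ETH, no polynomial-time variant of mean shift, with any restart rule, always reaches the vicinity of the highest mode. Two questions remain.

- **Other Kernels.** Our construction uses the closure of exponential sums under products. Does the $n^{\Omega(\log n)}$ bound also hold for the logistic kernel?
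- **Exact Comparison.** How close can the heights of the two highest peaks be without being equal?

# Appendix

## A Proofs of Main Text

### A.1 Proof of Theorem 4.2

Let $\lambda_i$ be the uniform probability measure on the ball $\mathcal B_i\subset\mathbb R^4$ of radius $R_i$. Implied constants in this subsection do not depend on $\beta$, $J$ or $D$. We start with four standard estimates.

**Lemma A.1.** Let $P$ be biharmonic on $\mathbb R^4$, of degree at most $D$.

- (a) $\int P\,d\lambda_i=P(0)+R_i^2\,\Delta P(0)/12$.
- (b) $|\nabla P(x)|\le O(h^{-5})\int_{|y-x|\le h}|P(y)|\,dy$ for all $h>0$.
- (c) $\sup_{\mathcal B_J}|\nabla P|\le O(D^{10})\int|P|\,d\lambda_J$.
- (d) Every Lipschitz $F$ on $\mathcal B_i$ satisfies $|\int F\,d(\nu_i-\lambda_i)|\le O(\delta_i)\,\mathrm{Lip}(F)$.

*Proof.* By Pizzetti's formula, the mean of $P$ on the sphere of radius $t$ about $x$ is $P(x)+t^2\Delta P(x)/8$. Integrating over $t$ gives (a).

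For (b), fix a smooth radial $\kappa$ supported in the unit ball, with $\int\kappa=1$ and $\int|y|^2\kappa(y)\,dy=0$. The same formula gives $P=P*h^{-4}\kappa(\cdot/h)$. Now differentiate the kernel.

For (c), Kellogg's inequality (1928) states that $\sup|\nabla P|\le D^2\sup|P|/R$ on a ball of radius $R$. Hence $|P|\ge\frac12\sup_{\mathcal B_J}|P|$ on an $\Omega(D^{-8})$ fraction of $\mathcal B_J$. So $\sup_{\mathcal B_J}|P|\le O(D^8)\int|P|\,d\lambda_J$, and a second use of the inequality gives (c).

For (d), extend $F$ to $\mathbb R^4$ with the same Lipschitz constant and subtract $F(0)$. Consider the cubes of side $\delta_i$ centered at the points of $G_i$. Their union differs from $\mathcal B_i$ by volume $O(\delta_i)$, and $F$ varies by $O(\delta_i)\mathrm{Lip}(F)$ on each. ∎

*Proof of Theorem 4.2.*

**Step 1: Dual form of the identity.** For a power series $F$ and a polynomial $P$, let $[F,P]=(F(\partial)P)(0)$. This is the Fischer pairing, which is nondegenerate on polynomials of degree at most $D$. It satisfies
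$$[\hat\sigma,P]=\int P\,d\sigma,\qquad [N^2F,P]=\tfrac14[F,\Delta^2P].$$
Thus $F\equiv_DN^2Y$ for some $Y$ of degree at most $D-4$ exactly when $[F,P]=0$ for all biharmonic $P$ of degree at most $D$.

Apply this to $F=T-N+4(T_0-\beta_0N)^2$. Since $F(0)=0$, it suffices to consider the space $\mathcal P$ of such $P$ with $P(0)=0$. The moments of the uniform ball give
$$\hat\lambda_0=\sum_{m\ge0}\frac{2\cdot3^m}{(m+2)!}\,\frac{N^m}{m!}=1+N+\tfrac38N^2+\cdots.\tag{A.1}$$
Put $\eta=\beta_0(\nu_0-\lambda_0)$. By (A.1), $T_0-\beta_0N$ differs from $\hat\eta$ by a multiple of $N^2$. Also $\sum_i\beta_iR_i^2=6$, so Lemma A.1(a) gives $[N,P]=\sum_i\beta_i\int P\,d\lambda_i$ on $\mathcal P$. The identity in (4.2) is therefore equivalent to
$$\sum_{i\ge1}\beta_i\int\xi_iP\,d\nu_i=\Lambda(P)\quad\text{for all }P\in\mathcal P,\tag{A.2}$$
where
$$\Lambda(P)=\sum_{i\ge0}\beta_i\int P\,d(\lambda_i-\nu_i)-4\int P\,d(\eta*\eta).$$

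**Step 2: Solving for the weights.** Let $\|P\|=\sum_{i\ge1}\beta_i\int|P|\,d\lambda_i$. For $i\ge1$, let $\ell_i$ be the Lipschitz constant of $P$ on $\mathcal B_i$. Let $\ell_0$ be its Lipschitz constant on the ball of radius $5$, which contains $\mathcal B_0+\mathcal B_0$.

For $i<J$, Lemma A.1(b) with $h=2^{-i}$ gives $\ell_i\le O(2^{5i})\int|P|\,d\lambda_{i+1}$. Part (c) bounds $\ell_J$. The choice of spacings now yields
$$\sum_{i\ge0}\beta_i\delta_i\ell_i\le O(\beta)\|P\|.$$
Apply part (d) to $P$, to its translates by points of $\mathcal B_0$, and to $|P|$. Since $\eta$ has total variation at most $2$, we get
$$|\Lambda(P)|\le O(\beta)\|P\|,\qquad \sum_{i\ge1}\beta_i\int|P|\,d\nu_i\ge(1-O(\beta))\|P\|.$$
For small $\beta$, it follows that $|\Lambda(P)|\le\frac12\sum_{i\ge1}\beta_i\int|P|\,d\nu_i$.

Apply the Hahn–Banach theorem in the weighted $\ell^1$ space on the disjoint union of $G_1,\dots,G_J$. It gives a solution of (A.2) with $|\xi_i|\le\frac12$. Both $\mathcal P$ and $\Lambda$ are invariant under $P(x)\mapsto P(-x)$, so we may symmetrize each $\xi_i$.

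The identity in (4.2), evenness and the bounds $|\xi_i|\le\frac12$ form a rational linear program in $\xi_1,\dots,\xi_J$ and the coefficients of $Y$. It is feasible and has size $\mathrm{poly}(2^J,D)$, so we can compute a rational solution in the stated time. The next two steps apply to every solution.

**Step 3: Bounded $z$.** As $\beta\to0$, we have $T_0\to\hat\lambda_0-1$ and $T-T_0\to0$ in $C^4$ on $\{|z|\le20\}$. The convergence is uniform in $J$, $D$ and the solution. Comparing quartic terms in the identity gives $Y(0)\to3/8$. Hence $Y(0)\le0.39$ for small $\beta$.

The left side of (4.3) is at most
$$W=\ln(1+T_0)+(T-T_0)-N=(T-N)-\psi(T_0).$$
By (4.2) and evenness, $W$ has no Taylor terms of degree below $4$. It converges in $C^4$ to $\bar W=\ln\hat\lambda_0-N$, so $|W-\bar W|\le o(1)|z|^4$ on the ball.

By (A.1), $\hat\lambda_0<e^N$ away from $0$, and $\bar W=-N^2/8+O(N^3)$. Thus $\bar W\le-2c|z|^4$ on $\{|z|\le20\}$ for an absolute $c\in(0,1)$. This proves (4.3) there for small $\beta$.

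**Step 4: Large $z$.** We have $1+T_0\le e^{3|z|}$, and $T_i\le2\beta^ie^{7|z|}$ for $i\ge1$. Since $\beta\le e^{-400}$, at most $7|z|/400$ indices $i\ge1$ have $\beta^ie^{7|z|}\ge1$. Each contributes at most $7|z|+2$ to $\sum_{i\ge1}\ln(1+T_i)$, and the others contribute at most $3$ in total. The left side of (4.3) is therefore at most
$$3|z|+2\Big(\frac{7|z|}{400}(7|z|+2)+3\Big)-\frac{|z|^2}2\le-\frac{|z|^2}4+4|z|+6 .$$
This is below $-1$ for $|z|\ge20$. ∎

### A.2 Proof of Theorem 5.1

Let $x^*$ maximize $f$, and put $\varphi=\ln f$ and $\Sigma(x)=\mathrm{Id}+\nabla^2\varphi(x)$. For real $x$, weight the data in proportion to $e^{-|x-\mu_i|^2/2}$. The weighted mean is $x+\nabla\varphi(x)$ and the weighted covariance is $\Sigma(x)$. Let $p_i$ be the normalized weights at $x^*$. Then $x^*=\sum_ip_i\mu_i$.

**Lemma A.2.** We have $\operatorname{tr}\Sigma(x^*)\le2\ln n$. Moreover, $\varphi$ extends holomorphically to the complex ball of radius $1/3$ about $x^*$, and $|\varphi-\varphi(x^*)|\le1$ there.

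*Proof.* Since $nf(x^*)\ge1$, we have $|x^*-\mu_i|^2\le2\ln(1/p_i)$. Averaging bounds the trace by twice the entropy of $p$.

For $v\in\mathbb C^d$, let
$$M(v)=\sum_ip_ie^{v\cdot(\mu_i-x^*)}=e^{v\cdot v/2}\,f(x^*+v)/f(x^*),$$
where the dot product is bilinear. Maximality gives $|M(v)|\le M(\operatorname{Re}v)\le e^{|v|^2/2}$. Also $M(0)=1$ and $\nabla M(0)=0$. The Schwarz lemma on complex lines gives $|M(v)-1|\le3|v|^2$ for $|v|\le1$. So $\ln M(v)-v\cdot v/2$ is holomorphic and bounded by $1$ for $|v|\le1/3$. ∎

**Lemma A.3 (Renegar, 1992).** Consider $s$ polynomial inequalities of degree at most $D\ge2$ in $q$ real variables, with $b$-bit integer coefficients. Their feasibility is decidable in time $\mathrm{poly}(b)(sD)^{O(q)}$.

*Proof of Theorem 5.1.* By Cauchy's estimates, the first three derivatives of $\varphi$ have operator norm at most an absolute constant $K\ge1$ on the complex ball of radius $1/4$ about $x^*$. Put $R=1/(8K)$ and $\delta=R/(16K)$.

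**Step 1: A nearby point.** We use Maurey's sampling argument. The mean of $t$ independent draws from $p$ has expected squared distance at most $2\ln n/t$ from $x^*$. So one of the $n^{O(\log n)}$ averages of $\lceil2\ln n/\delta^2\rceil$ data points is within $\delta$ of $x^*$.

Alternatively, $x^*$ is within $\sqrt{2\ln n}$ of a data point. Grids around the data points then give $n(d\log n)^{O(d)}$ candidates with the same guarantee. We try every member of the shorter list. Fix a candidate $y$ with $|y-x^*|\le\delta$.

**Step 2: Eliminating the contracting directions.** This step is a Lyapunov–Schmidt reduction. Let $q=\min\{d,\lceil32\ln n\rceil\}$. We have $\|\Sigma(y)-\Sigma(x^*)\|\le1/16$. By Lemma A.2, at most $q$ eigenvalues of $\Sigma(y)$ exceed $1/8$.

An approximate eigendecomposition gives a $d\times q$ matrix $U$ with orthonormal columns such that $\Pi=\mathrm{Id}-UU^\top$ satisfies $\|\Pi\Sigma(y)\|\le1/4$. Then $\|\Pi\Sigma(x)\|\le1/2$ for all complex $x$ with $|x-y|\le R$.

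For $a\in\mathbb C^q$ with $|a|\le R/4$, consider the map
$$w\longmapsto\Pi\big(Ua+w+\nabla\varphi(y+Ua+w)\big)$$
on $\{w\in\Pi\mathbb C^d:|w|\le R/2\}$. It is $\frac12$-Lipschitz. Its values have norm at most $|\nabla\varphi(y)|+3R/8\le R/2$. Its iterates from $0$ therefore converge uniformly to its unique fixed point $w(a)$, which is holomorphic in $a$ and real for real $a$.

The function
$$g(a)=\varphi\big(y+Ua+w(a)\big)-\varphi(y)$$
is holomorphic and bounded by $2$ for $|a|\le R/4$. Let $a^*=U^\top(x^*-y)$, so that $|a^*|\le R/16$. Since $\nabla\varphi(x^*)=0$, we have $w(a^*)=\Pi(x^*-y)$. Hence $g(a^*)=\varphi(x^*)-\varphi(y)$.

**Step 3: Maximizing $g$.** Cover the real ball $\{|a|\le R/16\}$ by $(2q)^{O(q)}$ cubes of diameter at most $R/32$, each meeting the ball. On each cube, Cauchy's estimates show that the degree-$D$ Taylor polynomial at the center has error at most $2^{-D}$.

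Tensor interpolation at $D+1$ Chebyshev nodes per axis reproduces this polynomial and has operator norm at most $(D+1)^q$. So the interpolant of $g$ has error at most $(1+(D+1)^q)2^{-D}$. This is below $\varepsilon/16$ for some $D=O(I^2)$.

Round the interpolant's coefficients. Using Lemma A.3, bisect first on its value and then on each coordinate. The function $g$ is $O(1)$-Lipschitz on the cubes. So in the cube containing $a^*$, this finds $a$ with $g(a)\ge g(a^*)-\varepsilon/2$, in time $I^{O(q)}$. Record a rational approximation of $y+Ua+w(a)$ for every cube.

**Step 4: Precision and output.** It suffices to carry $\mathrm{poly}(I)$ bits. Indeed, the contraction damps rounding errors, and interpolation amplifies them by at most $(D+1)^q$. Stop any computation that exceeds the time bound for a good candidate.

Evaluate $f$ at all recorded points to additive error $\varepsilon/(10n)$ and return the best. Since $\max f\ge1/n$, the result is an $\varepsilon$-mode. The total time is $I^{O(\min\{d,\log n\})}$. ∎

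### A.3 Proof of Theorem 6.1

We first show how equally weighted points with short coordinates can simulate precise weights.

**Lemma A.4.** Let $K\ge2$ be even and $w\ge K^2+2$. There is a multiset $\mathcal T$ of multiples of $1/K$ in $[-K/2,K/2]$, with $2K^2\le|\mathcal T|\le4w$, such that
$$g(y)=\tfrac12\sum_{\tau\in\mathcal T}e^{-(y-\tau)^2/2}$$
is maximized at $0$ and satisfies $|g(0)-w|\le2e^{-K^2/8}$. It is computable in time $\mathrm{poly}(w)$ from an $O(K^2)$-bit approximation of $w$ after the binary point.

*Proof.* Put $e_q=e^{-q^2/(2K^2)}$ for $0\le q\le K^2/2$. Consecutive ratios are at most $\sqrt e<2$. Greedy expansion gives an integer $m_0\ge K^2$ and digits $m_q\in\{0,1\}$ for $q\ge1$, with $|w-\sum_qm_qe_q|\le2e^{-K^2/8}$. For this it suffices to know $w$ and each $e_q$ to error $e^{-K^2/8}/K^2$. Let $\mathcal T$ contain $m_q$ copies of the pair $\pm q/K$.

Each pair contributes to $g$ an even function with values in $[0,1]$ and second derivative at most $1$. This function exceeds its value at $0$ by at most $\min\{y^2/2,1\}\le2(1-e^{-y^2/2})$. At most $K^2/2$ pairs have $q\ge1$. Hence
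$$g(y)-g(0)\le(K^2-m_0)(1-e^{-y^2/2})\le0.\qquad∎$$

*Proof of Theorem 6.1.* Apply Theorem 4.2 with $J=\log_2k$ and $D=90r$. Write $\mathbf z=(z_1,\dots,z_k)$, with blocks $z_j=(v_j,p_j,s_j,t_j)\in\mathbb R^4$. The coordinate $v_j$ will select an entry of list $j$. The coordinate $p_j$ keeps the block on a sphere, and $s_j,t_j$ are slack variables.

We use a small parameter $\rho$, a negative power of $4$, and set
$$\gamma=\rho^{8r},\qquad\theta=-2k\rho^2 .$$
The symbol $\Gamma$ denotes bounds of the form $2^{\mathrm{poly}(k,r,L)}$ that do not depend on $\rho$. We write $o(\gamma)$ for quantities of absolute value at most $\Gamma\rho^{9r}$.

Choose $\log(1/\rho)$ to be a sufficiently large fixed polynomial in $k,r,L$. Then each of the finitely many expressions $\Gamma\rho^{1/10}$ below is as small as required, and each $o(\gamma)$ has absolute value at most $\gamma/100$.

**Step 1: The factors.** Let $P_j$ be the polynomial of degree less than $r$ with $P_j(a)=\alpha_{j,a}$ for $a\in[r]$. On one block $z=(v,p,s,t)$, define
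$$Q=N-2\rho^2,\qquad X=T_0+\sqrt\rho\,\sinh s,$$
$$V=\rho\prod_{a=1}^r\Big(v-\frac{a\rho}r\Big),\qquad E_j=\rho^rP_j(rv/\rho),$$
$$H=Q-4(X-\beta_0Q)^2+Q^2Y-V^2 .$$

Call a dyadic interval $g\subset[k]$ *internal* if it has length $2^i$ with $0<i<J$. Let $j(g)$ be the last element of its left half. The map $g\mapsto j(g)$ is injective. Let $\chi_j=1$ if $j$ is in its image, and $\chi_j=0$ otherwise.

The grid $G_J$ contains a product of four sets of size $D+1$. So the map from signed measures on $G_J$ to moments of degree at most $D$ is onto. Gaussian elimination gives a rational right inverse with entries at most $\Gamma$. Use it to compute exponential sums $A_j,B_j$ with frequencies in $G_J$ such that
$$A_j\equiv_DH-T-\sqrt\rho\,\sinh s-\chi_j\sqrt\rho\,\sinh t,\qquad B_j\equiv_DE_j.\tag{A.3}$$
By (4.2), the Taylor coefficients of both right sides through degree $D$ have absolute value at most $\Gamma\sqrt\rho$. The same then holds for the coefficients of $A_j$ and $B_j$.

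The family $\mathcal S$ consists of the $2k$ factors
$$\begin{aligned}
S_j&=1+X(z_j)&&\text{for }j\in[k],\\
S_g&=1+\sum_{j\in g}T_i(z_j)+\sqrt\rho\,\sinh t_{j(g)}&&\text{for internal }g\text{ of length }2^i,\\
S_\pm&=1+\tfrac12\sum_{j}(T_J+A_j)(z_j)\pm\sum_jB_j(z_j).
\end{aligned}$$
Let $u=\sum_{S\in\mathcal S}\ln S-|\mathbf z|^2/2$.

**Step 2: Size, positivity and localization.** First delete the terms $A_j$, $B_j$ and $\sinh$, and call the resulting potential $u_0$. All factors then have positive coefficients. For the constant terms, this follows from $\beta_0\le1$ and from $\frac32(2\beta)^i\le\frac12$ for $i\ge1$.

A factor at level $i<J$ has $2^{O(i+1)}$ frequencies, each with coefficient at least $2^{-O(i+1)}$. There are $k/2^i$ such factors. The two top factors have $(kr)^{O(1)}$ frequencies, with coefficients at least $(kr)^{-O(1)}$.

Every $G_i$ contains the unit coordinate vectors and their negatives, so restoring the deleted terms adds no frequency. It changes each coefficient by a relative amount at most $\Gamma\sqrt\rho$. Thus the coefficients stay positive, and $|u-u_0|\le\Gamma\sqrt\rho$ everywhere. Since $\sum_i(i+1)2^{-i}<\infty$, expanding the product gives
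$$\prod_{S\in\mathcal S}S=\sum_{\mu\in\mathcal M}c_\mu e^{\langle\mu,\mathbf z\rangle},\qquad 2^k\le|\mathcal M|\le2^{O(k)}r^{O(1)},\qquad c_\mu\ge2^{-O(k)}r^{-O(1)}.\tag{A.4}$$

For nonnegative numbers, $1+\sum x_j\le\prod(1+x_j)$. So (4.3) gives
$$u_0(\mathbf z)\le-c\sum_j\min\{|z_j|^4,1\}.$$
Let $\Omega=\{\mathbf z:|z_j|\le\rho^{1/10}\text{ for all }j\}$. Outside $\Omega$,
$$u\le-c\rho^{2/5}+\Gamma\rho^{1/2}<\theta-\gamma.\tag{A.5}$$

**Step 3: The potential inside $\Omega$.** In each relation of (A.3), the difference of the two sides is entire, vanishes to order $D+1$, and is at most $\Gamma$ on the complex unit ball. By the Schwarz lemma it is at most $\Gamma|z|^{D+1}$ there. Hence, on $\Omega$,
$$\sum_{S\in\mathcal S}(S-1)=\sum_jH(z_j)+o(\gamma),\qquad S_+-S_-=2\sum_jE_j(v_j)+o(\gamma).\tag{A.6}$$

On $\Omega$ we also have $Y(z_j)\le0.4$ and $|S-1|\le0.01$ for every factor. In particular, $\psi(S-1)\ge0.49(S-1)^2$. Minimizing over $X$ and using $\beta_0\ge0.99$ gives
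$$0.49X^2+4(X-\beta_0Q)^2\ge\tfrac{1.96}{4.49}\,\beta_0^2Q^2\ge0.4\,Q^2 .$$
Therefore $H-N-\psi(X)\le-2\rho^2-V^2$ on each block. The top factors satisfy
$$\psi(S_+-1)+\psi(S_--1)\ge0.245\,(S_+-S_-)^2 .$$
Substituting these bounds and (A.6) into (4.1) yields
$$u(\mathbf z)\le\theta-\sum_jV(v_j)^2-\frac12\Big(\sum_jE_j(v_j)\Big)^2+o(\gamma)\qquad\text{on }\Omega.\tag{A.7}$$

**Step 4: Instances without a solution.** Let $\mathbf z\in\Omega$ and $y_j=rv_j/\rho$. If some $y_j$ is at distance at least $\rho$ from $[r]$, then
$$|V(v_j)|\ge\rho^{2r+1}r^{-r}\ge\rho^{4r}=\sqrt\gamma .$$
Otherwise each $y_j$ is within $\rho$ of some $a_j\in[r]$. The sum $\sum_j\alpha_{j,a_j}$ is a nonzero integer, so
$$\Big|\sum_jE_j(v_j)\Big|\ge\rho^r(1-\Gamma\rho)\ge\rho^r/2 .$$
Combining both cases with (A.7) and (A.5) gives $\max u\le\theta-0.99\gamma$.

**Step 5: Instances with a solution.** Let $(a_j)$ be a solution and set $v_j=a_j\rho/r$. Set $t_j=0$ when $\chi_j=0$. Let all $s_j$ and all $t_{j(g)}$ range over $[-\rho,\rho]$, and put
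$$p_j=\sqrt{4\rho^2-v_j^2-s_j^2-t_j^2}.$$
Then $Q(z_j)=V(v_j)=0$ and $\sum_jE_j(v_j)=0$ throughout this box.

Each factor other than $S_\pm$ has its own slack variable. When that variable equals $\pm\rho$, the $\sinh$ term has absolute value at least $\rho^{3/2}$. The $T_i$ terms are at most $\Gamma\rho^2$. So $S-1$ has the sign of its slack variable on these two faces of the box.

The Poincaré–Miranda theorem states that continuous functions with this sign pattern on a box have a common zero. At that point, all factors other than $S_\pm$ equal $1$. In particular $X(z_j)=0$, so $H(z_j)=0$. Both parts of (A.6) now give $S_\pm=1+o(\gamma)$. Since $|\mathbf z|^2/2=2k\rho^2$, we conclude that $\max u\ge\theta-0.01\gamma$.

**Step 6: Equal weights and short coordinates.** By (A.4),
$$e^{u(\mathbf z)}=\sum_{\mu\in\mathcal M}\omega_\mu e^{-|\mathbf z-\mu|^2/2},\qquad\omega_\mu=c_\mu e^{|\mu|^2/2}.$$
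By (A.5) and (A.7), $u<0$ everywhere. Hence $c_\mu\le\omega_\mu\le e^{u(\mu)}\le1$.

Choose an even $K=\mathrm{poly}(k,r,L)$ with $|\mathcal M|e^{-K^2/8}\le\gamma/400$. Choose an integer $M\le2^{O(k)}(rL)^{O(1)}$ with $M\min\{\frac12,\min_\mu c_\mu\}\ge K^2+2$. For each $\mu$, apply Lemma A.4 to $w=M\omega_\mu$ and take the points $(\mu,\tau)$ for $\tau\in\mathcal T$. These points form the *main cluster* in $\mathbb Q^{4k+1}$.

Define the *height* of a cluster as the maximum of its unnormalized sum of kernels. The Gaussian kernel factors over coordinates, so the maximum is attained with last coordinate $0$. The main cluster therefore has height within $\gamma/100$ of $2Me^{\max u}$.

Build a *reference cluster* in the same way from the single point $\mu=0$ with weight $e^{\theta-\gamma/2}$. Its height is within $\gamma/100$ of $2Me^{\theta-\gamma/2}$. Both heights are at least $1$. By Steps 4 and 5, the main cluster is higher exactly when the instance has a solution. In either case, the larger height is at least $1+\gamma/3$ times the smaller.

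**Step 7: Separating the clusters.** Let $n$ be the total number of points. Then $n\ge2K^2$, and $n$ satisfies the bounds in the theorem. We have $|\mu|\le14k$ and $|\tau|\le K/2$, so both clusters lie within distance $n$ of the origin. Translate the reference cluster by $8n$ along the first axis.

At distance more than $2n$ from its center, a cluster contributes at most $ne^{-n^2/2}\le\gamma/100$. So at distance more than $2n$ from the center of the higher cluster, the total kernel sum is at most $1+\gamma/100$ times the smaller height. Since $2^{-n}\le\gamma/400$, no such point is a $2^{-n}$-mode.

Thus every point within distance $n$ of a $2^{-n}$-mode is within $3n$ of the higher cluster's center. Its first coordinate is below $4n$ exactly when the instance has a solution.

All coordinates have absolute value $O(n)$, and their denominators divide $\beta^{-2}k^5D^{10}K=n^{O(1)}$. They therefore have $O(\log n)$ bits. Every step is deterministic and takes time $2^{O(k)}(rL)^{O(1)}$. ∎

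### A.4 Proof of Theorem 6.2

Take a Subset Sum instance with $m$ integers of $O(m)$ bits. Split the integers into $k$ groups of size at most $\lceil m/k\rceil$. List the subset sums of each group, padding by repetition to length $r=2^{\lceil m/k\rceil}$. Subtract the target from every entry of the first list. This gives an equivalent $k$-SUM instance with $L=O(m)$.

Apply Theorem 6.1. For an absolute constant $C$, both $n$ and the reduction time are at most
$$2^{C(k+m/k)}m^C .$$

For part 1, choose a power of two $k\in[\sqrt m,2\sqrt m]$. Then $n\le2^{O(\sqrt m)}$ and $d=4k+1\le5\log_2n$. An $O(n^{c_1\log n})$-time algorithm would solve Subset Sum in time $2^{O(c_1m)+O(\sqrt m)}$. For small $c_1$, this contradicts Fact 3.2.

For part 2, let $k$ be the largest power of two with $4k+1\le d$, so that $d\le8k$. Pad the points with zero coordinates, which changes neither the cluster heights nor Step 7 above. Now $n$ and the reduction time are $O_d(2^{8Cm/d}m^C)$. An $O(n^{c_1d})$-time algorithm would solve Subset Sum in time
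$$\big(2^{8Cm/d}+2^{8Cc_1m}\big)\,m^{O_d(1)} .$$
This contradicts Fact 3.2 once $d>8C/c_0$ and $c_1<c_0/(8C)$. ∎

## References

- C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 2020.
- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry*, 2013.
- K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 1975.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
- O. D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 1928.
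- J. C. H. Lee, J. Li, C. Musco, J. M. Phillips and W. M. Tai. Finding an approximate mode of a kernel density estimate. *ESA*, 2021. arXiv:1912.07673.
- X. Luo, C. Musco and C. Widdershoven. Dimensionality reduction for general KDE mode finding. *ICML*, 2023. arXiv:2305.18755.
- N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. *Theoretical Computer Science*, 1988.
- H. N. Mhaskar, F. J. Narcowich and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 2001.
- H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.
- C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences*, 1996.
- M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
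- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 1992.
- V. Shenmaier. A structural theorem for center-based clustering in high-dimensional Euclidean space. *LOD*, 2019.
- A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.
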